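# SGD at the Edge of Stability: The Batch Sharpness Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Under mini-batch stochastic gradient descent (SGD) with step size $\eta$, the sharpness levels off below $2/\eta$. The quantity observed near $2/\eta$ is *Batch Sharpness* (BS), the curvature of the batch loss along the batch gradient. With momentum $\mu$, its plateau moves between $2(1-\mu)/\eta$ and $2(1+\mu)/\eta$ as the batch size varies.

We derive the level of Batch Sharpness from the dynamics. The result covers nonlinear networks with squared loss, arbitrary data subject to moment bounds, and heavy-ball momentum, in the limit of large batches and slowly varying Jacobians. It holds at almost every step of any long stretch on which the loss stays within a constant factor. No stationarity, decorrelation or small-noise hypothesis is used. For plain SGD at the stochastic edge, with equal per-sample curvatures,
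$$\mathrm{BS}=\frac2\eta\bigl(1+\tau(1-\tau)\bigr),$$
where $\tau\in[0,1]$ is the share of noise in the squared batch gradient. Thus Batch Sharpness lies between $2/\eta$ and $2.5/\eta$ for every Hessian spectrum, and in general it does not saturate at $2/\eta$. The momentum version yields both observed plateaus and the crossover between them. For a two-layer network, we prove from initialization that SGD sharpens up to this edge and obeys the law.

## 1 Introduction

**Motivation.** Full-batch gradient descent on a neural network raises the sharpness $S=\lambda_{\max}(\nabla^2L)$ to $2/\eta$ and then holds it there [6]. Damian, Nichani and Lee [8] traced this to a cubic feedback. With mini-batches, $S$ stops short of $2/\eta$. Liao, Kolomvaki and Kyrillidis [13] added noise to the cubic feedback and obtained the gap $\eta\beta\sigma_u^2/(4\alpha)$. Their derivation concerns small noise and one eigenvalue near the threshold, and it assumes stationarity and decorrelation. Measured gaps can be large: one of their networks has $S\approx131$ when $2/\eta=200$.

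Andreyev and Beneventano [2] found experimentally that Batch Sharpness stays near $2/\eta$ even when $S$ does not. The same saturation is asserted in [13], but none of the theorems there concerns Batch Sharpness. With momentum, experiments show two different plateaus and a broad transition between them [3].

**Problem Statement.** Batch Sharpness is an expected ratio involving third moments of the batch Hessian. Mean-square stability involves only the first two moments, so there is no evident reason for the two to be related.

> *What value does Batch Sharpness take along SGD, and why is it close to $2/\eta$ regardless of the batch size and the Hessian spectrum?*

**Main Contributions.**

1. **Spectral balance (Section 4.1).** On a loss plateau, noise injection and contraction cancel throughout the Hessian spectrum, at almost every step of a single trajectory.
2. **The Batch Sharpness law (Section 4.2).** We obtain a formula for Batch Sharpness, with or without momentum. It explains the observed plateaus and shows that exact saturation at $2/\eta$ is false.
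3. **Gaps of order $1/\eta$ (Section 4.3).** The balance gives an equation for the spectrum in the regime where $S$ is far below the threshold.
4. **A complete training trajectory (Section 5).** For a two-layer linear network and every batch size, we prove progressive sharpening and convergence to a minimizer at the stochastic edge. For large batches we verify all hypotheses of the law along this trajectory.

## 2 Preliminaries

**Setup.** Let $z\sim\mathcal P$ be a sample; $\mathcal P$ may be an empirical distribution. The residual $r_\theta(z)\in\mathbb R^k$ is $C^2$ in $\theta$ and has Jacobian $\phi_\theta(z)$. The loss is $L(\theta)=\frac12\|r_\theta\|^2$, where $\|\cdot\|$ is the norm of $L^2(\mathcal P;\mathbb R^k)$. We write $\|\cdot\|_p$ for $L^p(\mathcal P)$ norms and $|\cdot|$ for Euclidean norms. Operators carry the operator norm. Derivatives are assumed to commute with expectations.

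A batch $B$ consists of $b$ independent samples. Its average loss has gradient $g_B$ and Hessian $H_B$. With a fresh batch at each step and $\mu\in[0,1)$,
$$\theta_{t+1}=\theta_t+\mu(\theta_t-\theta_{t-1})-\eta\,g_{B_t}(\theta_t).\tag{1}$$
Put $S_\pm=2(1\pm\mu)/\eta$ and $\rho=S_-/S_+$. The full-batch stability threshold is $S_+$.

**Tangent operators.** At a given $\theta$, let $Jv=\phi v\in L^2(\mathcal P;\mathbb R^k)$. Then $G=J^*J$ is the Gauss–Newton matrix and $K=JJ^*$ is the tangent kernel. Let $D$ be multiplication by $\phi(z)\phi(z)^\top/b$. It measures the effect of a sample's own gradient on its residual. Let $\Phi_B$ be the matrix that stacks the blocks $\phi(z_i)/\sqrt b$.

Write $Gu_j=\lambda_ju_j$ with orthonormal $u_j$, and set
$$\Gamma=\mathbb E[\phi^\top rr^\top\phi],\qquad \sigma_j^2=u_j^\top\Gamma u_j/b .$$
The covariance of $g_B$ is $(\Gamma-\nabla L\nabla L^\top)/b$, so $\sigma_j^2$ is essentially the noise variance along $u_j$.

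**Batch Sharpness.** Following [2],
$$\mathrm{BS}(\theta)=\mathbb E_B\left[\frac{g_B^\top H_Bg_B}{|g_B|^2}\right],\qquad 0/0:=0 .$$

## 3 The Four Steps Behind the Law

This section is heuristic and is not used in the proofs. Take $\mu=0$, $\eta=2$ and $\|r\|=1$. Suppose that $D=\tau I$, and put $c=|\nabla L|^2$.

*Step 1: The batch gradient.* Signal and noise are nearly orthogonal, so $|g_B|^2\approx c+\tau$.

*Step 2: Self-interaction.* For a sample in the batch, $\phi(z_i)g_B$ is $\tau r(z_i)$ plus a term produced by the other samples. Squaring and averaging gives
$$g_B^\top H_Bg_B\approx g_B^\top Gg_B+2\tau c+\tau^2 .$$

*Step 3: Two balances.* If the step leaves the loss unchanged, then $g_B^\top Gg_B\approx c$. If it also preserves the distance to the local minimizer, then $c+\tau\approx\kappa$, where $\kappa$ is the share of the loss due to oscillation.

*Step 4: The edge.* At the edge the oscillation sustains itself, so $\kappa=1$. The spectrum has now dropped out:
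$$\mathrm{BS}\approx\frac{c+2\tau c+\tau^2}{c+\tau}=1+\tau(1-\tau).$$

The difficulty is Step 3. Noise generated by one group of samples excites the residuals of others after a delay, and this could produce persistent cycles. We must rule them out.

## 4 Main Theoretical Results

**Definition 1 (Observables).** Put $X=K/S_+$ and $Y=D/S_-$. For a symmetric operator $A$, write
$$\langle A\rangle=\frac{\langle r,Ar\rangle}{\|r\|^2},\qquad \langle A^2\rangle=\frac{\|Ar\|^2}{\|r\|^2},\qquad \operatorname{Var}A=\langle A^2\rangle-\langle A\rangle^2 .$$
The mean and spread of the per-sample curvature are $\tau=\langle Y\rangle$ and $\varsigma=(\operatorname{Var}Y)^{1/2}$. The *noise spectrum* is the measure $\nu$, of mass $\tau$, given by
$$\int\psi\,d\nu=\frac1{2LS_-}\sum_j\sigma_j^2\,\psi(\lambda_j/S_+).$$
For a cutoff $\zeta>0$, put $w(x)=\min(1,x/\zeta)$ and
$$\kappa=\langle w(X)\rangle,\qquad\tau^\flat=\int(1-w)\,d\nu .$$

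Thus $\kappa$ is the share of the loss in curved directions, and $\tau^\flat$ is the noise in flat directions. For one output and constant $|\phi(z)|$, we have $\varsigma=0$ and $\tau=\eta\operatorname{tr}G/(2(1-\mu)b)$.

Fix $C\ge\max(k,2)$. A point $\theta$ with $L(\theta)>0$ is *$\delta$-regular* if it satisfies the next two assumptions.

**Assumption 1 (Moments).** For all $v$,
$$\|r\|_8\le C\|r\|,\qquad\sqrt\eta\,\|\phi v\|_8\le C|v|,\qquad\eta^4\,\mathbb E\|\Phi_B\|^8\le C,\qquad\eta\,\mathbb E|g_B|^2\ge L/C .$$

**Assumption 2 (Local Linearity).** We have $\eta\,\mathbb E\|H_B-\Phi_B^\top\Phi_B\|\le\delta$. Moreover,
$$\eta\,\mathbb E\|\Phi_B(\theta')-\Phi_B(\theta)\|^2\le\delta^2\quad\text{whenever}\quad|\theta'-\theta|\le\sqrt{\eta L(\theta)}/\delta .$$

Assumption 1 allows $\operatorname{tr}G$ to be of order $b/\eta$, so the noise need not vanish as $b$ grows. A typical step has length of order $\sqrt{\eta L}$. Assumption 2 therefore says that the Jacobian changes little per step. It may change completely over the run.

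**Definition 2 (Plateau).** Let $\mathcal E_2$ be the event that $\theta_0,\dots,\theta_T$ are $\delta$-regular, that $|\theta_0-\theta_{-1}|\le C\sqrt{\eta L(\theta_0)}$, and that
$$\max_{0\le t\le T}L(\theta_t)\le C\min_{0\le t\le T}L(\theta_t).$$
Let $\mathcal E_1$ require in addition that $\|G(\theta_t)\|\le(1-1/C)S_+$ for $0\le t\le T$.

Time $0$ can be any time in training. On $\mathcal E_1$ there is a sharpness gap, and we evaluate all observables at the single iterate $\theta_t$. On $\mathcal E_2$ a mode at the threshold may flip sign at every step, so we pool $\theta_t$ and $\theta_{t+1}$. This means that $\langle\cdot\rangle$ and $\nu$ are averaged with weights proportional to $L$, and BS with weights proportional to $\mathbb E|g_B|^2$. The other observables are computed from the pooled $\langle\cdot\rangle$ and $\nu$.

Fix $h\in\{1,2\}$ and $\omega>0$. A statement holds *at almost every step* if
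$$\Pr\bigl(\mathcal E_h\text{ occurs and the statement fails for more than }\omega T\text{ times }t<T\bigr)\le\omega .$$

### 4.1 Spectral Balance Theorem

**Theorem 1 (Spectral Balance).** Fix $C,\mu,\omega$ and a continuous function $\psi$ on $[0,\infty)$. There is $\delta>0$, depending only on these, with the following property. For every network, data distribution and step size, and all $b,T\ge1/\delta$, at almost every step
$$\Bigl|\bigl\langle\psi(X)\,X(1-X)\bigr\rangle-\int\psi(x)\,x\,d\nu\Bigr|\le\omega .\tag{2}$$

The proof is in Appendices A–C. Its main step, Proposition C.2, rules out the cycles mentioned above. The operators that transfer noise between samples are symmetric and preserve positivity. Together with boundedness of the loss, this forces the noise covariance to settle.

### 4.2 Derivation of the Batch Sharpness Law

**Theorem 2 (Batch Sharpness Law).** Fix $C,\mu,\omega,\zeta$. If $\delta$ is small enough and $b,T\ge1/\delta$, then at almost every step
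$$\left|\frac{\mathrm{BS}}{S_+}-\frac{\langle(X+\rho Y)^2\rangle+\rho\,\langle X(1-X)\rangle}{\langle X+\rho Y\rangle}\right|\le\omega,\tag{3}$$
$$\langle X(1-X)\rangle\ge-\omega,\qquad\bigl|\langle X\rangle+\tau-\kappa-\tau^\flat\bigr|\le\zeta+\omega .\tag{4}$$

We say that training is *at the stochastic edge* when $\kappa\approx1$ and $\tau^\flat\approx0$. Nearly all of the loss then lies in curved directions, which gradient flow would clear, and yet the loss does not fall. Section 4.3 relates this to the mean-square stability threshold.

**Corollary 3.** Consider any finite limit of the observables, with BS measured in units of $1/\eta$, along steps that satisfy (3)–(4) with $\omega,\zeta,\tau^\flat\to0$. Suppose the limit has $\kappa>0$. Then $0\le\tau\le\kappa$, and the following hold.

(a) *Plain SGD, equal curvatures.* If $\mu=0$ and $\varsigma=0$, then
$$\frac\eta2\,\mathrm{BS}=1+2\tau-\frac{\tau(1+\tau)}\kappa .\tag{5}$$
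At $\kappa=1$ this equals $1+\tau(1-\tau)\in[1,\frac54]$.

(b) *Plain SGD, arbitrary curvatures.* If $\mu=0$ and $\kappa=1$, then
$$1+\bigl(\sqrt{\tau(1-\tau)}-\varsigma\bigr)^2\le\frac\eta2\,\mathrm{BS}\le1+\bigl(\sqrt{\tau(1-\tau)}+\varsigma\bigr)^2 .$$

(c) *Momentum.* Suppose $\kappa=1$, and put $\bar S=(1-\tau)S_++\tau S_-$. Then $\operatorname{Var}X\le\tau(1-\tau)$ and
$$\bar S\le\mathrm{BS}\le\bar S+\bigl(S_+\sqrt{\tau(1-\tau)}+S_-\varsigma\bigr)^2/\bar S .$$
If also $\varsigma=0$, then
$$\mathrm{BS}=\bar S+\frac{S_+S_-\,\tau(1-\tau)+S_+(S_+-S_-)\operatorname{Var}X}{\bar S}.\tag{6}$$

The proofs are in Appendix D. Formula (6) tends to $2(1+\mu)/\eta$ as $\tau\to0$, and to $2(1-\mu)/\eta$ in the noise-dominated limit $\tau\to1$. These are the two plateaus measured in [3].

Formula (5) also covers training short of the edge. For $\tau>0$, Batch Sharpness crosses $2/\eta$ at $\kappa=(1+\tau)/2$. From there to the edge it stays within 25% of $2/\eta$.

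In [2], $\mathrm{BS}>2/\eta$ is proposed as a certificate of instability on quadratic models. With fresh batches, this inequality does not imply that the iterates diverge. Take noiseless linear regression with inputs $N(0,\lambda I_b)$ and $\eta\lambda=0.9$. The mean squared error is multiplied by $0.82+0.81/b$ at each step. Yet Lemma A.2 gives $\mathrm{BS}\to\frac52\lambda=2.25/\eta$ as $b\to\infty$, at every point other than the minimizer.

### 4.3 The Sharpness Gap

**Corollary 4.** In the setting of Theorem 2 with $h=1$, at almost every step
$$\Bigl|\,\kappa-\frac1{2LS_-}\sum_j\frac{w(\lambda_j/S_+)\,\sigma_j^2}{1-\lambda_j/S_+}\Bigr|\le\omega .\tag{7}$$

Since $\kappa\le1$, the normalized sum cannot exceed $1+\omega$. The bulk of the spectrum can therefore exhaust the stability margin while $S$ is still far below $S_+$.

For jointly Gaussian, centered features and residuals with $k=1$, we have $\Gamma=2LG+2\nabla L\nabla L^\top$. With $\mu=0$, the edge condition then becomes
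$$\frac1b\sum_j\frac{\eta\lambda_j}{2-\eta\lambda_j}\approx1,$$
which is the known mean-square threshold [1, 11, 17].

Formally, (2) restricted to a single mode with displacement $x_u$ reads $2/\eta-\lambda=\sigma_u^2/(\lambda x_u^2)$. Inserting $\lambda\approx2/\eta$ and $x_u^2=2\alpha/\beta$ gives the formula of [13].

## 5 Validation on a Two-Layer Network

Theorem 2 does not assert that a given network reaches $\kappa=1$. We now prove this for one model, with no hypothesis on the trajectory.

Let $(x_0,x)\sim N(0,\operatorname{diag}(\varepsilon,s_1,\dots,s_d))$ with $1=s_1\ge\dots\ge s_d>0$. The label is $\gamma x_0$, so the informative feature is weak. The network is
$$f=a\,(ux_0+v^\top x),\qquad\theta=(a,u,v),$$
trained by plain SGD from $u=0$, $v=0$, $a=a_0$. A two-layer linear network of any width reduces to this one when its first layer starts at zero.

We set $\eta=2$, so that the full-batch threshold is $1$. Other step sizes reduce to this case upon multiplying $\theta$ by $\sqrt{\eta/2}$ and $\gamma$ by $\eta/2$. Define
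$$\mathcal K(a)=\sum_{j=1}^d\frac{a^2s_j}{b-(b+1)a^2s_j},$$
and let $a_*$ be the smallest positive root of $\mathcal K=1$. Let $(\bar a,\bar u)$ be the solution, started at $(a_0,0)$, of
$$\dot u=ae,\qquad\dot a=ue-\frac{e^2}a\,\frac{\mathcal K(a)}{1-\mathcal K(a)},\qquad e=\gamma-au .\tag{8}$$

**Theorem 5 (Sharpening to the Edge).** Fix any $b\ge1$, any $s_1,\dots,s_d$ as above, $\gamma\ge4$ and $0<a_0<a_*$. The solution of (8) is global, and $\bar a$ first decreases and then increases to $a_*$. As $\varepsilon\to0$,
$$\sup_{t\ge0}\bigl|S(\theta_t)-\bar a(2\varepsilon t)^2\bigr|\to0\quad\text{in probability},$$
and the probability that SGD converges to a global minimizer tends to one.

The mechanism is visible in (8). The sharpening force is linear in the remaining error $e$. The opposing force is quadratic in $e$, but is amplified by $1/(1-\mathcal K)$. As $e\to0$, the two can remain comparable only if $\mathcal K\to1$.

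The final gap is $\frac2\eta(1-a_*^2)$. Suppose $b\to\infty$ and $b^{-1}\sum_j\psi(s_j)\to\int\psi\,d\pi$ for all continuous $\psi$, where $\pi$ is a finite measure. Then the gap has a positive limit exactly when
$$\int\frac s{1-s}\,d\pi>1 .\tag{9}$$

**Theorem 6 (The Law Along Training).** Assume (9) and that $s_d$ stays bounded away from zero. Fix $\gamma\ge4$ and $0<a_0<\lim a_*$. If $\varepsilon\to0$ sufficiently fast as $b\to\infty$, there is a deterministic function $\mathcal B$ with the following property. For each fixed $\mathsf T$, with probability tending to one,
$$\mathrm{BS}(\theta_t)=\mathcal B(2\varepsilon t)+o(1)$$
at all but a vanishing fraction of the steps $t\le\mathsf T/(2\varepsilon)$. Its limit at infinity is
$$1+\tau_*(1-\tau_*),\qquad\tau_*=(\lim a_*^2)\int s\,d\pi\in(0,1).$$

Both proofs are in Appendix E. For $d=b$ and $s_j\equiv1$, training approaches sharpness $1/\eta$ and Batch Sharpness $2.5/\eta$. So the constant $\frac54$ is attained.

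## 6 Related Work

**Edge of Stability.** The phenomenon is due to [6] and the self-stabilization mechanism to [8]. Central flows [7] model the averaged full-batch trajectory; see [5] for a formal derivation and [4] for averaging theorems. Theorem 5 is a stochastic counterpart of the minimalist examples in [15, 21], and the use of a weak informative feature to drive sharpening follows [15].

**Stability of SGD.** Mean-square thresholds of quadratic models were studied in [16, 19]. Volterra equations for the least-squares loss come from [11, 17]. Agarwala and Pennington [1] related the norm of the Volterra kernel to a stochastic edge in network training. The paper [3] analyzes mean-square thresholds with momentum, exactly in one dimension, but does not compute Batch Sharpness along the dynamics. We claim no novelty for these thresholds.

**Fluctuation–Dissipation Relations.** Identities like (2) are known in expectation under a stationary law [14, 20]. Moment equations for SGD were derived under a Gaussian closure in [18]. The first balance in Step 3 underlies the oscillation criteria of [2, 12]. Theorem 1 differs in holding along one trajectory with no stationary law, which is what an expected ratio such as Batch Sharpness requires.

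## 7 Conclusion

Batch Sharpness is fixed by two balances and by the interaction of each sample with its own gradient. At the edge of plain SGD with equal per-sample curvatures, the Hessian spectrum cancels and leaves $\frac2\eta(1+\tau(1-\tau))$.

The general results are asymptotic and give no explicit rate. They concern squared loss and sampling with replacement. We have run no experiments, although every quantity in (3) can be estimated from Jacobian-vector products. Cross-entropy, and the question of which deep networks reach $\kappa=1$, remain open.

## Appendix A: Estimates for a Single Batch

In Appendices A–D we rescale $\theta$ so that $\eta=1$. Multiplying $\theta$ and $r$ by a common constant preserves $\phi$, the algorithm and the assumptions. We may therefore also normalize $\|r\|=1$ at a chosen point. The symbol $o_P(1)$ denotes convergence to zero in probability as $\delta\to0$ with $b\ge1/\delta$, uniformly over networks and data.

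Fix a regular point. Since $\|\phi(z_1)\|\le\sqrt b\,\|\Phi_B\|$, Assumption 1 gives
$$\|\phi\|_8=O(\sqrt b),\qquad\|G\|=O(1),\qquad\operatorname{tr}G=O(b).$$
For a function $q(z)$ with values in the symmetric $k\times k$ matrices, put $\Gamma[q]=\mathbb E[\phi^\top q\phi]$. Norms of $q$ use the Frobenius norm pointwise. By Cauchy–Schwarz, $\Gamma[q]$ has operator norm $O(\|q\|_2)$ and nuclear norm $O(b\|q\|_2)$. Hence
$$[q]^2:=\|\Gamma[q]\|_F^2/b=O(\|q\|_2^2).\tag{10}$$

**Lemma A.1 (Concentration).** Let $r$ be any function with $\|r\|_8=O(1)$, and let $\xi=b^{-1}\sum_i\phi(z_i)^\top r(z_i)-J^*r$. Then $\mathbb E|\xi|^2=O(1)$. For $|v|\le1$ and symmetric $M$ with $\|M\|\le1$, both $v^\top\xi$ and $\xi^\top M\xi$ have variance $O(1/b)$.

*Proof.* Write $\xi=b^{-1}\sum_i\xi^i$. The $\xi^i$ are independent and centered, with covariance at most $\Gamma=\Gamma[rr^\top]$. This gives the bounds on $\mathbb E|\xi|^2$ and on the variance of $v^\top\xi$. The off-diagonal part of $\xi^\top M\xi$ has variance at most $2b^{-2}\|\Gamma\|\operatorname{tr}\Gamma=O(1/b)$. The diagonal part has variance at most $b^{-3}\mathbb E|\xi^1|^4=O(b^{-3}\|\phi\|_8^4\|r\|_8^4)=O(1/b)$. ∎

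**Lemma A.2 (Batch Sharpness at a Point).** At a regular point with $\|r\|=1$, we have $\mathbb E|g_B|^2=\langle r,(K+D)r\rangle+O(1/b)$ and
$$\mathrm{BS}=\frac{\|(K+D)r\|^2+\operatorname{tr}(G\Gamma)/b}{\langle r,(K+D)r\rangle}+o(1).$$

*Proof.* The first claim follows from $\mathbb E|g_B|^2=(1-1/b)|J^*r|^2+\operatorname{tr}\Gamma/b$. By Lemma A.1, $|g_B|^2$ is within $o_P(1)$ of its mean, which is bounded below by Assumption 1.

For the numerator we use a block version of the leave-one-out argument. Split the batch into blocks $I$ of size of order $\sqrt b$, and put $g^I=b^{-1}\sum_{j\notin I}\phi(z_j)^\top r(z_j)$. The corresponding sum over any subset of $I$ has second moment $O(b^{-1/2})$. By independence, for $i\in I$,
$$\phi(z_i)g_B=(Dr)(z_i)+\phi(z_i)g^I+E_i,\qquad\mathbb E|E_i|^2=O(b^{-1/2}).$$
Given $g^I$, the variables $|(Dr)(z_i)+\phi(z_i)g^I|^2$, $i\in I$, are i.i.d. with mean $\|Dr+Jg^I\|^2$. Their $L^{4/3}$ norm is $O(1+|g^I|^2)$, by Hölder's inequality. So their average is within $o(1)$ of that mean in $L^1$. Average over blocks and replace $g^I$ by $g_B=J^*r+\xi$. With Lemma A.1, this gives
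$$|\Phi_Bg_B|^2=\|(K+D)r+J\xi\|^2+o_P(1)=\|(K+D)r\|^2+\operatorname{tr}(G\Gamma)/b+o_P(1).$$
The ratio $|\Phi_Bg_B|^2/|g_B|^2$ is at most $\|\Phi_B\|^2$. It is therefore uniformly integrable, and we may take expectations. Replacing $\Phi_B^\top\Phi_B$ by $H_B$ costs at most $\delta$. ∎

## Appendix B: Coupling with a Linear Process

Start from a regular point $\theta_0$ with $\|r_0\|=1$ and $|\theta_0-\theta_{-1}|\le R_0$. Unsubscripted $\phi,J,G,K,X$ refer to $\theta_0$, and a subscript $t$ refers to $\theta_t$. Put $v_t=\theta_t-\theta_0$.

Define $\hat v_t$ by (1), with the same batches and initial data as $v_t$, using
$$\hat r_t=r_0+J\hat v_t,\qquad\hat g_t=\frac1b\sum_{z\in B_t}\phi(z)^\top\hat r_t(z)\pm b^{-1/2}J^*\hat r_t .$$
The signs are independent and uniform. They ensure that $\xi_t=\hat g_t-J^*\hat r_t$, which is conditionally centered, has conditional covariance exactly $\Gamma[\hat r_t\hat r_t^\top]/b$. Let
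$$q_t(z)=\mathbb E\bigl[\hat r_t(z)\hat r_t(z)^\top\bigr].$$

**Lemma B.1 (Coupling).** Fix $t$, $R_0$ and a polynomial $\psi$. On the event that $\theta_t$ is regular,
$$\langle r_t,\psi(X_t)r_t\rangle=\mathbb E\langle\hat r_t,\psi(X)\hat r_t\rangle+o_P(1),$$
$$\operatorname{tr}(\psi(G_t)\Gamma_t)/b=\operatorname{tr}(\psi(G)\Gamma[q_t])/b+o_P(1),$$
$$\|q_t\|_3\le C^2\|r_t\|^2+o_P(1).$$

*Proof.* Constants here may depend on $t$ and $R_0$. We have $\|\hat r_t\|_8=O(1+|\hat v_t|)$, so Lemma A.1 and induction give $\mathbb E|\hat v_t|^2=O(1)$.

Call a quadratic polynomial in $(\hat v_t,\hat v_{t-1})$ *bounded* if its scalar, vector and matrix coefficients have norm $O(1)$. By Hölder's inequality, $\langle\chi,\hat r_t\hat r_t^\top\rangle$ is bounded whenever $\|\chi\|_{3/2}=O(1)$.

The conditional expectation of a bounded polynomial at time $t+1$ is a bounded polynomial at time $t$. Indeed, the noise contributes a term $\langle\phi M\phi^\top/b,\hat r_t\hat r_t^\top\rangle$ with $\|M\|=O(1)$. By Lemma A.1, the polynomial differs from this conditional expectation by $O(b^{-1/2})$ in $L^1$. By induction, every bounded polynomial is within $o_P(1)$ of its mean.

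Next we compare the two processes. On the ball in Assumption 2, $\|J_\theta-J\|\le\delta$. While $\theta_t$ lies in that ball,
$$\|r_t-\hat r_t\|\le\delta|v_t|+O(|v_t-\hat v_t|),$$
$$\mathbb E\bigl[|g_t-\hat g_t|\bigm|\text{past}\bigr]\le\delta\|r_t\|+O\bigl(\|r_t-\hat r_t\|+b^{-1/2}\|\hat r_t\|\bigr).$$
By induction, $|v_t-\hat v_t|$, $\|r_t-\hat r_t\|$, $\|J_t-J\|$ and $\|\phi_t-\phi\|_2/\sqrt b$ are all $o_P(1)$.

If $\theta_t$ is regular, then $r_t-\hat r_t$ and $(\phi_t-\phi)/\sqrt b$ are also bounded in probability in $L^8$. By interpolation they are $o_P(1)$ in $L^6$. In particular, $\|\phi_t^\top r_t-\phi^\top\hat r_t\|_2/\sqrt b=o_P(1)$. Thus the left sides of the first two claims are within $o_P(1)$ of bounded polynomials whose means are the right sides.

For the third claim, choose $\chi$ with $\|\chi\|_{3/2}=1$ and $\langle\chi,q_t\rangle=\|q_t\|_3$. Then
$$\|q_t\|_3=\langle\chi,r_tr_t^\top\rangle+o_P(1)\le\|r_t\|_6^2+o_P(1).\qquad∎$$

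## Appendix C: Proof of the Spectral Balance Theorem

### C.1 Second moments of the linear process

The linear residual satisfies
$$\hat r_{t+1}=(1+\mu-K)\hat r_t-\mu\hat r_{t-1}-J\xi_t .\tag{11}$$
Thus $\xi_s$ contributes $-JP_{t-1-s}\xi_s$ to $\hat r_t$, where the $P_i$ are polynomials in $G$ and $P_0=I$. Define
$$(\mathsf k_iq)(z)=b^{-1}\phi(z)P_i\,\Gamma[q]\,P_i\phi(z)^\top .$$
Each $\mathsf k_i$ preserves the pointwise semidefinite order $\preceq$. It is self-adjoint on $L^2$, because $\langle q',\mathsf k_iq\rangle=\operatorname{tr}(\Gamma[q']P_i\Gamma[q]P_i)/b$. Also $\langle q,\mathsf k_0q\rangle=[q]^2$.

Fix a base time $t_1$. Let $\bar r_t$ be the conditional mean of $\hat r_t$ given the process up to time $t_1$, and put $F_t=\mathbb E[\bar r_t\bar r_t^\top]\succeq0$. Orthogonality of martingale increments gives
$$q_t=F_t+\sum_{s=t_1}^{t-1}\mathsf k_{t-1-s}\,q_s\qquad(t\ge t_1).\tag{12}$$

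For $\lambda_j>0$, put $x_j=\lambda_j/S_+$. Let $M_t^j$ be the $2\times2$ second-moment matrix of the coordinates of $(\hat r_t,\hat r_{t-1})$ along $Ju_j/\sqrt{\lambda_j}$. By (11),
$$M^j_{t+1}=A_{x_j}M^j_tA_{x_j}^\top+\begin{pmatrix}n^j_t&0\\0&0\end{pmatrix},\qquad A_x=\begin{pmatrix}(1+\mu)(1-2x)&-\mu\\1&0\end{pmatrix},\tag{13}$$
where $n_t^j=\lambda_j\,u_j^\top\Gamma[q_t]u_j/b$.

The eigenvalues $\alpha,\alpha'$ of $A_x$ have product $\mu<1$. So the only ones on the unit circle are a simple $+1$ at $x=0$ and a simple $-1$ at $x=1$. The map $M\mapsto A_xMA_x^\top$ on symmetric matrices has eigenvalues $\alpha^2,\mu,\alpha'^2$. Its only possible eigenvalue on the circle is a simple $+1$.

### C.2 A filtering lemma

Let $\mathsf S$ be the time shift, and let $\|\cdot\|_{\ell^1}$ be the sum of the norms of the coefficients of a Laurent series. The next argument is in the spirit of [9].

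**Lemma C.1.** Let $\mathcal A$ be a compact set of matrices whose eigenvalues on the unit circle are simple and are $h$-th roots of unity. For every $\omega'>0$ there is $N$ with the following property. For each $A\in\mathcal A$ there are Laurent polynomials $U,V$, with exponents in $[-N,N]$, $\|U\|_{\ell^1}\le\omega'$ and $\|V\|_{\ell^1}\le N$, such that $y_{t+1}=Ay_t+f_t$ implies
$$(\mathsf S^h-1)y=U(\mathsf S)y+V(\mathsf S)(\mathsf S^h-1)f .$$

*Proof.* Let $\chi$ be the characteristic polynomial of $A$, so that $\chi(\mathsf S)y=\operatorname{adj}(\mathsf S-A)f$. For any Laurent polynomial $Q$, the identity holds with
$$U=(z^h-1)(1-Q\chi),\qquad V=Q\operatorname{adj}(z-A).$$
Put $E_m=m^{-1}\sum_{i<m}z^{hi}$. The rational function $(1-E_m)/\chi$ has no pole on the unit circle, so its Laurent series there is absolutely summable. Take for $Q$ a long truncation of this series. Then $U$ is close in $\ell^1$ to $(z^h-1)E_m$, which has norm $2/m$. Hence $\|U\|_{\ell^1}<\omega'$ for suitable $m$ and $Q$. The same $Q$ works in a neighborhood of $A$, and finitely many neighborhoods cover $\mathcal A$. ∎

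### C.3 Bounded solutions do not cycle

**Proposition C.2.** Fix $R$, and suppose that $\|q_t\|_3\le R$ for $0\le t\le W^2$. If $h=1$, suppose also that $\|X\|\le1-1/C$. Then, as $W\to\infty$, uniformly over networks, data and $b$,
$$\sum_{1\le t<W}\sum_j\|M^j_{t+h}-M^j_t\|=o(W).$$

*Proof.* **Step 1: An equation for the increments.** By (12) with base time $0$,
$$\sum_{0\le s<t\le W+1}\|\mathsf k_{t-1-s}q_s\|_1\le\sum_{t\le W+1}\mathbb E\operatorname{tr}q_t=O(W).$$
So we can choose $1\le t_1\le\sqrt W$ such that the terms with $s\in\{t_1,t_1+1\}$ sum to $O(\sqrt W)$. Use this $t_1$ as the base time.

Let $I=[t_1,W)$. Put $Z_t=q_{t+h}-q_t$ for $t\in I$, and $Z_t=0$ otherwise. By (12), for $t\in I$,
$$Z_t=f_t+\sum_{s<t}\mathsf k_{t-1-s}Z_s,\qquad f_t=F_{t+h}-F_t+\sum_{s=t_1}^{t_1+h-1}\mathsf k_{t+h-1-s}q_s .\tag{14}$$

The sequence $\bar r_t$ solves (11) without noise. Apply Lemma C.1 to $A_x$ in each eigendirection, and then Young's convolution inequality in $\ell^2$. This gives
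$$\sum_{t\in I}\mathbb E\|\bar r_{t+h}-\bar r_t\|^2\le O(\omega'^2W)+O(N),$$
where the last term covers the two ends of $I$. Since $\omega'$ is arbitrary, the sum is $o(W)$. Together with the choice of $t_1$, this shows that $\sum_{t\in I}\|f_t\|_1=o(W)$.

Each term of $f_t$ is, up to sign, positive semidefinite and dominated by $q_t$ or $q_{t+h}$. So $\|f_t\|_3=O(1)$, and interpolation gives
$$\sum_{t\in I}\|f_t\|_2^2=o(W).\tag{15}$$

**Step 2: An energy identity.** On $\ell^2(I;L^2)$ define the self-adjoint operator
$$(\mathsf LZ)_t=\mathsf k_0Z_t+\frac12\sum_{s\in I,\ |t-s|\ge2}\mathsf k_{|t-s|-1}Z_s .$$
Pair (14) with $Z_t$ and sum over $t$. The terms with $s=t-1$ sum to $\sum_t[Z_t]^2-\frac12\sum_{t\in\mathbb Z}[Z_{t+1}-Z_t]^2$. Therefore
$$\frac12\sum_{t\in\mathbb Z}[Z_{t+1}-Z_t]^2=\langle Z,\mathsf LZ\rangle-\|Z\|^2+\langle Z,f\rangle .\tag{16}$$

**Step 3: Positivity controls $\mathsf L$.** We use the solution itself as the weight in a Schur-type test. Put $\Sigma_m=\sum_{t=0}^mq_t$. By (12) with base time $0$,
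$$\sum_{i<W}\mathsf k_i\Sigma_m\preceq\Sigma_{m+W}.$$
Hence, if $\pm Z'_t\preceq\Sigma_m$ for all $t\in I$, then $\pm(\mathsf LZ')_t\preceq\Sigma_{m+W}$ for all $t\in I$.

Initially $\pm Z_t\preceq\Sigma_{2W}$. With $n=W-2$ we obtain $\pm(\mathsf L^nZ)_t\preceq\Sigma_{W^2}$. For symmetric matrices, $\pm A\preceq B$ implies $\|A\|_F\le\|B\|_F$, because $\operatorname{tr}((B-A)(B+A))\ge0$. So $\|\mathsf L^nZ\|\le W^3$ for large $W$. Hölder's inequality for the spectral measure of $\mathsf L$ gives
$$\langle Z,\mathsf LZ\rangle\le\|Z\|^{2-1/n}\|\mathsf L^nZ\|^{1/n}\le(1+\|Z\|^2)W^{3/n}=\|Z\|^2+o(W),$$
since $\|Z\|^2=O(W)$.

By (15) and (16), $\sum_t[Z_{t+1}-Z_t]^2=o(W)$. Summation by parts, Cauchy–Schwarz and (10) now give
$$\sum_t[Z_t]^2=\sum_t\langle Z_{t-h}-Z_t,\mathsf k_0q_t\rangle=o(W).\tag{17}$$

**Step 4: From the noise to the modes.** By Cauchy–Schwarz, for $t\in I$,
$$\sum_j|n^j_{t+h}-n^j_t|\le(\operatorname{tr}G^2/b)^{1/2}[Z_t]=O([Z_t]).$$
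Also $\sum_j\|M_t^j\|=O(1)$ for $1\le t\le W^2$. Apply Lemma C.1 to (13), sum over $j$ and $t$, and use (17). The sum in the statement is at most $O(\omega'W)+N\cdot o(W)+O(N+\sqrt W)$. Since $\omega'$ is arbitrary, it is $o(W)$. ∎

### C.4 Proof of Theorem 1

At regular points, $\|X\|$ and the mass of $\nu$ are $O(1)$. By uniform approximation we may take $\psi$ to be a polynomial.

Put $\Lambda_x(M)=M_{11}-2\mu(1-2x)M_{12}+\mu^2M_{22}$. Substituting (13), and using $S_+S_-=4(1-\mu^2)$, gives
$$\Lambda_{x_j}(M^j_{t+1})-\Lambda_{x_j}(M^j_t)=n^j_t-S_+S_-\,x_j(1-x_j)\,(M^j_t)_{11}.\tag{18}$$
Multiply by $\psi(x_j)$ and sum over $j$. By Lemma B.1, if $\theta_t$ is regular, the right side becomes
$$S_+S_-\|r_t\|^2\Bigl(\int\psi(x)\,x\,d\nu-\langle\psi(X)X(1-X)\rangle\Bigr)+o_P(1),$$
with the observables evaluated at $\theta_t$. Now sum over $h$ consecutive times. On $\mathcal E_h$ we have $\|r_t\|^2\ge1/C$. So the left side of (2) is at most
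$$O\Bigl(\sum_j\|M^j_{t+h}-M^j_t\|\Bigr)+o_P(1).\tag{19}$$

We apply this with the origin of time moved to any $t_0\le T-W^2$, conditionally on the past. At regular points $\mathbb E|g_B|=O(\|r\|)$, and on $\mathcal E_h$ all losses are comparable. Unrolling the momentum gives
$$\mathbb E\bigl[\,|\theta_{t_0}-\theta_{t_0-1}|/\|r_{t_0}\|\;;\ \mathcal E_h\bigr]=O(1).$$
So the velocity bound of Appendix B fails on $\mathcal E_h$ with probability $O(1/R_0)$. By the third claim of Lemma B.1, the hypothesis of Proposition C.2 holds on $\mathcal E_h$ with $R=C^3+1$, outside a further event whose probability vanishes with $\delta$.

Choose $W$ and $R_0$ large, and then $\delta$ small. By (19) and Proposition C.2, on $\mathcal E_h$ at most $\omega^2W/3$ times in $[t_0,t_0+W)$ violate (2), outside an event of probability $\omega^2/3$. Cover $[0,T)$ by such windows. For small $\delta$, the uncovered final steps number at most $\omega^2T/3$. The expected number of violations on $\mathcal E_h$ is thus at most $\omega^2T$, and Markov's inequality completes the proof. ∎

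## Appendix D: Proof of the Batch Sharpness Law

**Proof of Theorem 2.** Lemma A.2 says that
$$\frac{\mathrm{BS}}{S_+}=\frac{\langle(X+\rho Y)^2\rangle+\rho\int x\,d\nu}{\langle X+\rho Y\rangle}+o(1),$$
with a denominator bounded below. Our choice of weights makes the same formula hold for the pooled observables.

Apply Theorem 1 twice, with a smaller tolerance. With $\psi=1$, it replaces $\int x\,d\nu\ge0$ by $\langle X(1-X)\rangle$. This proves (3) and the first part of (4). With $\psi(x)=1/\max(x,\zeta)$, it shows that $\kappa-\langle Xw(X)\rangle$ is within $\omega$ of $\tau-\tau^\flat$. Since $0\le x-xw(x)\le\zeta$, the rest of (4) follows. ∎

**Proof of Corollary 3.** In the limit, $c:=\langle X\rangle=\kappa-\tau\ge0$, and (4) gives $\operatorname{Var}X\le c(1-c)$. Expanding (3),
$$\frac{\mathrm{BS}}{S_+}=c+\rho\tau+\frac{\operatorname{Var}(X+\rho Y)+\rho\bigl(c(1-c)-\operatorname{Var}X\bigr)}{c+\rho\tau}.$$
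The numerator is nonnegative, and it equals
$$\rho\,c(1-c)+(1-\rho)\operatorname{Var}X+\rho^2\varsigma^2+2\rho\,\mathsf c,$$
where $\mathsf c$ is the covariance of $X$ and $Y$ under $\langle\cdot\rangle$. By Cauchy–Schwarz, $|\mathsf c|\le\varsigma\sqrt{c(1-c)}$. Setting $\rho=1$ gives (a) and (b). Setting $c=1-\tau$, so that $S_+(c+\rho\tau)=\bar S$, gives (c). ∎

**Proof of Corollary 4.** Apply Theorem 1 with $\psi(x)=1/\bigl(\max(x,\zeta)\max(1-x,1/C)\bigr)$. ∎

## Appendix E: Proofs for the Two-Layer Network

Auxiliary notation in this appendix is local.

### E.1 The limiting flow

Since $\mathcal K(a)/a^2$ is increasing, we have $\mathcal K\le a^2/a_*^2$ and $a\mathcal K'\ge2\mathcal K$ on $(0,a_*]$. Points with $e=0$ are equilibria of (8). So $e$ stays positive and $u$ increases. Put
$$p=\frac{au}\gamma<1,\qquad y=\frac{p-\mathcal K}{1-\mathcal K}<1,\qquad\chi=\frac yp .$$
At positive times, (8) gives
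$$a\dot a=\gamma^2(1-p)y,\qquad\frac{\dot p}{1-p}=a^2+u^2\chi,\qquad\frac{d(a^2)}{d(u^2)}=\chi .\tag{20}$$

*Global existence.* Initially $y<0$. While $y<0$, $a$ decreases, but $p<\mathcal K$ forces $a>a_*^2u/\gamma$. At $y=0$ we have $\dot y>0$, so $y$ changes sign at most once. Hence $a$ is bounded away from zero and $u<\gamma/a$ is bounded. Then $\dot p\le O(1)(1-p)$, so $p$ cannot reach $1$ in finite time. Since $\mathcal K<p$ whenever $a$ increases, $a$ cannot reach $a_*$ in finite time. The solution is global.

Both coordinates are eventually monotone, so they converge. Integrability of $\dot u=ae$ then gives $p\to1$. In particular, $y$ does become positive, and $\lim u\ge\gamma/a_*>4a_*$.

*The limit is $a_*$.* While $u^2$ runs from $8a_*^2$ to $12a_*^2$, the quantity $a^2$ grows by less than $a_*^2$. By (20), $\chi<\frac14$ at some time in this range. Suppose $\chi=\frac14$ at a later time. Use $1-y=(1-p)/(1-\mathcal K)$, $\mathcal K(1-y)=p-y$ and $a\mathcal K'\ge2\mathcal K$ to obtain
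$$\frac d{dt}\log(1-y)=-a^2-u^2\chi+a\mathcal K'\,\frac{u^2}{p^2}\,y(1-y)\ge u^2\chi(1-2\chi)-a^2=\frac{u^2}8-a^2>0 .$$
So $y$ is decreasing while $p$ is increasing, and $\chi$ cannot cross $\frac14$. From then on $1-\mathcal K\le\frac43(1-p)\to0$. Hence $a\to a_*$.

### E.2 One-step estimates

The residual is $-ex_0+av^\top x$. Put
$$F=a^2\sum_js_jv_j^2,\qquad\ell=2L=\varepsilon e^2+F,\qquad V=\sum_j\frac{v_j^2}{1-(1+1/b)a^2s_j},\qquad U=V+\varepsilon .$$
Outside a neighborhood of $[-a_*,a_*]$, modify the weights in $V$ so that they are smooth, even, at least $1$, and constant for large $|a|$.

Suppose that $(a,u)$ lies in a compact set on which $a\ne0$ and the weights are unmodified, and that $U\le1$. Constants may depend on this set, on $b$, and on the $s_j$. Then $F\asymp V\asymp|v|^2$ and $\ell=O(U)$. Write $\Delta$ for a one-step increment and $\mathbb E_t$ for its conditional mean. In every conditional $L^m$ norm with $m<\infty$, Gaussian moment bounds give
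$$\Delta v=O(\sqrt\ell),\qquad\Delta a,\ \Delta u=O(\sqrt{U\ell}),\qquad\Delta V=O(\ell).$$
Isserlis' formula gives
$$\mathbb E_t\Delta(v_j^2)=-4a^2s_j\bigl(1-(1+1/b)a^2s_j\bigr)v_j^2+4a^2s_j\ell/b .$$
Consequently,
$$\mathbb E_t\Delta u=2\varepsilon ae,\qquad\mathbb E_t\Delta a=2\varepsilon ue-\frac{2F}a,\qquad\mathbb E_t\Delta V=-4(1-\mathcal K)F+4\mathcal K\varepsilon e^2+O(U\ell).\tag{21}$$
The error term accounts for the change in the weights.

### E.3 Proof of Theorem 5

The nonzero eigenvalues of $G$ are those of $a^2\operatorname{diag}(\varepsilon,s_1,\dots,s_d)$ plus a rank-one matrix of norm $O(U)$. Also $\|\nabla^2L-G\|=O(\sqrt\ell)$. So $S=a^2+O(\sqrt U)$, and it suffices to control $a$ and $U$.

*Finite slow time.* Fix $\mathsf T$, and a compact neighborhood $\mathcal N\subset\{0<a<a_*\}$ of the flow on $[0,\mathsf T]$. On $\mathcal N$, for small $U$, (21) gives
$$\mathbb E_t\Delta U\le-c_1U+C_1\varepsilon,\qquad\mathbb E_t(\Delta U)^2=O(U^2),\tag{22}$$
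with $c_1>0$. For $0<\iota\le1$ and $x\ge-1$, we have $(1+x)^{1+\iota}\le1+(1+\iota)x+\iota x^2$. Take $x=\Delta U/U$ and $\iota$ small. Young's inequality gives
$$\mathbb E_tU_{t+1}^{1+\iota}\le(1-c_1/4)U_t^{1+\iota}+O(\varepsilon^{1+\iota}).$$

Let $\mathsf t$ be the first time at which $(a,u)\notin\mathcal N$, or $U>\varepsilon^{\iota/4}$, or $2\varepsilon t\ge\mathsf T$. Then $\mathbb E[U_t^{1+\iota};t\le\mathsf t]=O(\varepsilon^{1+\iota})$. A union bound over the $O(1/\varepsilon)$ steps shows that $U_{\mathsf t}>\varepsilon^{\iota/4}$ has probability $O(\varepsilon^{\iota/2})$. Also $\mathbb E\sum_{t<\mathsf t}U_t^2=O(\varepsilon^{\iota/4})$.

We remove $F$ from the drift with a perturbed test function [10]. Put
$$\tilde a=a-\frac V{2a(1-\mathcal K(a))},$$
with the coefficient of $V$ extended off $\mathcal N$ as a bounded Lipschitz function. By (21), $\mathbb E_t\Delta(\tilde a,u)$ equals $2\varepsilon$ times the vector field (8), up to $O(U^2)$. The conditional variances are also $O(U^2)$. Doob's inequality and Gronwall's lemma give
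$$\sup_{t\le\mathsf t}\bigl|(a_t,u_t)-(\bar a,\bar u)(2\varepsilon t)\bigr|\to0\quad\text{in probability}.$$
So, with probability tending to one, the process is not stopped before slow time $\mathsf T$.

*All later times.* Put $Q=(a^2-u^2)/2$ and $N=a^2+u^2$. A star denotes the value at $(a_*,\gamma/a_*)$. For small $\vartheta>0$ define
$$\Psi=e^2+(Q-Q_*+\vartheta)^2+\Lambda V,\qquad\Lambda=\frac{N_*}{a_*\mathcal K'(a_*)}\le\frac{N_*}2 .$$
Since $(a+iu)^2=2Q+2i(\gamma-e)$, small $\Psi$ forces $(a,u)$ to be near $\pm(a_*,u_*)$, where $(e,Q)$ are local coordinates. The two signs are equivalent under the symmetry $\theta\mapsto-\theta$. By (21),
$$\mathbb E_t\Delta\Psi=-4\varepsilon e^2(N-\Lambda\mathcal K)+4F(\mathcal R-\vartheta)+O(U\ell),$$
where
$$\mathcal R=\frac{eu}a-(Q-Q_*)-\Lambda(1-\mathcal K).$$
By the choice of $\Lambda$, both $\mathcal R$ and its gradient vanish at $(a_*,u_*)$. So $\mathcal R=O(\Psi+\vartheta^2)$. There is therefore a constant $c_0>0$ such that, for small $\vartheta$ and $\varepsilon\le c_0\vartheta$,
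$$\mathbb E_t\Delta\Psi\le-\vartheta\ell\qquad\text{whenever }\Psi\le c_0\vartheta .$$

Choose $\mathsf T$ large. By E.1 and the first part of this proof, $\Psi\le2\vartheta^2$ at slow time $\mathsf T$, with probability tending to one. By the maximal inequality for nonnegative supermartingales, the probability that $\Psi$ later exceeds $c_0\vartheta$ is at most $2\vartheta/c_0$. Outside this event, $|S(\theta_t)-a_*^2|=O(\sqrt\vartheta)$ for all later $t$.

The stopped sum $\sum_t\ell_t$ has finite expectation. So, if $\Psi$ never exceeds $c_0\vartheta$, then almost surely $e\to0$, $v\to0$, and the steps tend to zero. The increments of $Q$ have conditional mean and variance $O(\ell)$, so $Q$ converges. Hence $\theta_t$ converges to a point of zero loss. Letting $\varepsilon\to0$ and then $\vartheta\to0$ proves the theorem. ∎

### E.4 Proof of Theorem 6

As $b\to\infty$, $\mathcal K$ converges in $C^1$, locally on $[0,1)$, to
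$$\mathcal K_\infty(a)=\int\frac{a^2s}{1-a^2s}\,d\pi .$$
By (9), $\lim a_*<1$. Section E.1 applies to $\mathcal K_\infty$, and the flows converge on $[0,\mathsf T]$ to its flow, which we again call $\bar a$. On this interval $a$, $1-a$, $e$ and $1-\mathcal K$ are bounded below, uniformly in large $b$. For each $b$, take $\varepsilon$ so small that the errors and failure probabilities in the first part of E.3, including the bound on $U$, vanish as $b\to\infty$.

*Regularity.* The features and the residual are jointly Gaussian and centered, and $d=O(b)$. Standard moment bounds for Gaussian matrices give the upper bounds in Assumption 1. The lower bound follows from $\mathbb E|g_B|^2\ge a^2\ell\sum_js_j/b$. The Jacobian is linear in $\theta$, and $\mathbb E\|H_B-\Phi_B^\top\Phi_B\|=O(\sqrt\ell)$. Since $\ell\to0$, Assumption 2 holds with $\delta\to0$. Finally, $\|G\|=a^2+o(1)$ stays away from $S_+=1$.

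*Plateaus.* Since $s_d$ is bounded below, $F\asymp V$ uniformly in $b$. So $c_1$ and $C_1$ in (22) do not depend on $b$ once $\varepsilon$ is small. Thus $U_t\le R\varepsilon$ with probability $1-O(1/R)-o(1)$ at each time. By Lemma A.1, $U_{t+1}=\mathbb E_tU_{t+1}+o_P(U_t)$.

Take $R$ large, and consider a window of fixed length $T$ that starts with $U\le R\varepsilon$. With probability tending to one, $U\le2R\varepsilon$ throughout the window. Since $\varepsilon e^2\le\ell=O(U)$, the event $\mathcal E_1$ holds there, with a constant $C$ that depends on $R$ but not on $T$. Theorem 2 and Corollary 4 therefore apply to these windows.

*The observables.* The variable $|\phi(z)|^2/b$ concentrates, so $\varsigma\to0$. Also $\Gamma=\ell G+2\nabla L\nabla L^\top$. Hence, up to $o(1)$, $\int\psi\,d\nu$ equals $\int\bar a^2s\,\psi(\bar a^2s)\,d\pi$. For small $\zeta$, this gives $\tau^\flat=o(1)$ and $\tau=\bar\tau+o(1)$, where $\bar\tau=\bar a^2\int s\,d\pi$. By (7), $\kappa$ is within $\omega+o(1)$ of $\mathcal K_\infty(\bar a)$.

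Let $R\to\infty$ and $\omega,\zeta\to0$ slowly with $b$. Formula (5) gives the claim with
$$\mathcal B=1+2\bar\tau-\frac{\bar\tau(1+\bar\tau)}{\mathcal K_\infty(\bar a)} .$$
A diagonal choice of $\varepsilon$ covers all $\mathsf T$. By E.1, $\mathcal K_\infty(\bar a)\to1$ and $\bar\tau\to\tau_*$ at large times. Finally, $0<\tau_*<\mathcal K_\infty(\lim a_*)=1$. ∎
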